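# Lifted MAP Inference with Arbitrary Variable Sharing: A Trichotomy for Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference in a Markov logic network (MLN) with no shared terms and no self-joins is known to reduce to a propositional problem whose number of variables is independent of the domain. We allow arbitrary sharing and self-joins, and determine exactly which finite sets Γ of hard and soft potentials guarantee a reduction of this kind. Formulas may carry disequality constraints and variables that occur in no atom. The reduction keeps one variable for each order pattern of the arguments of an atom.

There are three cases, and it is decidable which one holds. If Γ is on the tractable side of the propositional MAP dichotomy, the reduction is exact once the number n of unnamed objects passes a threshold that depends only on Γ and the number k of variables per formula. For Boolean predicates, max(3k, 2^k − 1) objects suffice. For fixed k, inference is then polynomial in the size of the MLN and in log n. If Γ is on the hard side but is *unfrustrated*, the reduction is exact beyond a threshold that necessarily depends on the MLN. For every other Γ, some fixed MLN has an NEXP-complete MAP decision problem when n is written in binary. Our main tool is a Ramsey theorem for sets of assignments closed under a cyclic operation, with a bound that is independent of the number of predicates.

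## 1 Introduction

Markov logic [7] specifies a large graphical model by a few weighted first-order formulas, and lifted inference tries to answer queries without building that model. Sarkhel, Venugopal, Singla and Gogate [17] showed that an MLN with no shared terms and no self-joins has a MAP solution that is *uniform* [1]: all groundings of a predicate take the same value. Any propositional solver can then be used as a lifted solver, with one variable per predicate. Mittal et al. [15] weakened the assumption to single occurrence, and Sharma et al. [19] extended that rule to marginal MAP. These conditions restrict the use of logical variables, and they exclude formulas such as transitivity.

A stated aim of [17] is to let lifted inference profit from progress on propositional inference. The sets of potentials for which propositional MAP is tractable are now completely known [5, 12, 13, 21]. In this paper, we ask whether all of these classes lift, however the variables are shared, and whether any others do.

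We show that all of them lift, provided that uniform assignments are replaced by *order-uniform* ones. In these, the value of an atom may depend on the relative order of its unnamed arguments. The number of objects needed is independent of the number of predicates, formulas and named constants. Hence, for a tractable set of potentials and a bounded number of variables per formula, MAP inference is polynomial in the size of the MLN and the logarithm of the domain size.

Some NP-hard classes lift as well. Call a network *unfrustrated* if every assignment that agrees on each factor with some MAP assignment is itself MAP. If all networks built from Γ are unfrustrated, each MLN over Γ reduces to order-uniform assignments on all large domains. If even one is frustrated, some fixed MLN over Γ has an NEXP-complete decision problem. Our classification complements [17], which restricts sharing and allows arbitrary potentials.

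The closest earlier result is due to Klin, Kopczyński, Ochremiak and Toruńczyk [11]. They use Ramsey theory to obtain order-invariant solutions of hard constraints over an *infinite* set of objects, and they prove hardness when the instance is part of the input. Ghosh, Hofman and Lasota [8] treat linear equations in a related infinite setting. We must also handle costs, which averaging over a large domain can lower, and finite domains, where Ramsey bounds grow with the number of predicates.

For tractable potentials with no infinite costs, our running time also follows from the tightness of linear programming [20] and its lifting by symmetry [4]. That route fails for hard constraints such as parity. Hardness of unrestricted lifted inference is known [3, 9]. Our lower bound uses Jaeger's idea of encoding spectra [9], and its new content is that it holds for every frustrated Γ.

Section 2 fixes notation and states two results that we import. Section 3 proves the trichotomy. Section 4 shows how to recognize the cases and treats typed domains, and Section 5 concludes.

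## 2 Notation and Preliminaries

### 2.1 Propositional Networks

Let $D$ be a finite set of values. A *potential* is a function $\varphi:D^a\to\mathbb Q_{\ge0}\cup\{\infty\}$. It is *hard* if it takes only the values $0$ and $\infty$, and we then identify it with a relation. A *language* $\Gamma$ is a finite set of potentials on $D$. It has *range at most* $d\ge1$ if each argument of each potential takes at most $d$ values among the tuples of finite cost.

A *network* $N$ over $\Gamma$ has finitely many variables and factors. A factor consists of a rational weight $w\ge0$, a potential $\varphi\in\Gamma$, and a tuple of variables called its *scope*. The cost of an assignment is the sum of $w\varphi$ over the factors, with $0\cdot\infty=\infty$. The least cost is $\mathrm{opt}(N)$. A *MAP assignment* is an assignment of finite cost that attains it.

An operation $f:D^m\to D$ *preserves* $\Gamma$ if, in every network over $\Gamma$, applying $f$ variable by variable to $m$ MAP assignments gives a MAP assignment. These operations include the projections and are closed under composition. Zero weights show that they also preserve finiteness of cost.

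An operation is *cyclic* if $m\ge2$ and $f(x_1,\dots,x_m)=f(x_2,\dots,x_m,x_1)$. It is *idempotent* if $f(x,\dots,x)=x$. We call $\Gamma$ **cyclic** if some cyclic operation preserves it. Propositional MAP is polynomial for cyclic languages and NP-hard for all others [5, 12, 13, 21].

The *basic LP* of a network minimizes expected cost over distributions on the finite-cost tuples of each factor, subject to agreement of their marginals on each variable.

**Fact 1** ([12], with [5, 21] for (ii)). *Suppose a distribution $\nu$ on cyclic $m$-ary operations satisfies*
$$\mathbb E_{g\sim\nu}\,\varphi(g(t_1,\dots,t_m))\le\frac1m\sum_i\varphi(t_i)\tag{1}$$
*for all $\varphi\in\Gamma$ and all finite-cost tuples $t_i$.*

*(i) In a network over $\Gamma$ with finite optimum, restrict each variable to the values it takes in finite-cost assignments. Then the basic LP has value equal to the optimum.*

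*(ii) MAP inference for networks over $\Gamma$ takes polynomial time.*

**Fact 2** ([2, 6]). *Let $\mathcal C$ be a set of idempotent operations on $D$ that contains the projections and is closed under composition. Exactly one of the following holds.*

*(i) $\mathcal C$ contains a cyclic operation. It then contains one of every prime arity greater than $|D|$.*

*(ii) There are a set $B^*\subseteq D$ closed under $\mathcal C$ and a surjection $h:B^*\to\{0,1\}$ such that each $f\in\mathcal C$ has an index $i$ with $h(f(x_1,\dots,x_m))=h(x_i)$ on $B^*$.*

### 2.2 Markov Logic

An *MLN* $\mathcal M$ over $\Gamma$ has a finite set $E$ of named constants and a finite list of formulas. A formula consists of a rational weight $w\ge0$, a potential of $\Gamma$ applied to atoms, a list of logical variables, and possibly some disequalities between terms. Terms are listed variables or named constants. Predicates may be nullary.

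A listed variable may be *idle*, meaning that it occurs in no atom or disequality. It then multiplies the weight by the domain size, as conjoining a tautology in that variable would. The *width* of $\mathcal M$ is the largest number of variables in a formula. We use $k\ge1$ for a bound on the width.

Ordinary MLNs have $D=\{0,1\}$. A soft formula has potential $1$ when false and $0$ when true, and a negative weight is handled by negating the formula. A hard formula has potential $\infty$ when false. Evidence is expressed by ground formulas, whose potentials must also belong to $\Gamma$.

### 2.3 MAP Inference in MLNs

The domain consists of $E$ and the *anonymous objects* $[n]=\{1,\dots,n\}$, where $n\ge1$. The ground network $\mathcal M_n$ has one factor for each formula and each substitution that respects its disequalities. Its variables are the ground atoms in these factors. Permutations of $[n]$ map MAP assignments to MAP assignments.

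The *decision problem* asks whether $\mathrm{opt}(\mathcal M_n)\le\theta$, with $n$ and $\theta$ written in binary. We always say whether $\mathcal M$ is fixed or part of the input.

## 3 Lifting MAP Inference by Order Patterns

The following example shows why uniform assignments are not enough.

**Example 1.** *Take the hard formulas $\mathtt R(x,y)\wedge\mathtt R(y,z)\Rightarrow\mathtt R(x,z)$ and, for $x\ne y$, $\mathtt R(x,y)\Leftrightarrow\neg\mathtt R(y,x)$. For $n\ge2$ no uniform assignment satisfies them. The assignment "$\mathtt R(i,j)$ is true iff $i<j$" does. It is described by three values, those of $\mathtt R(1,1)$, $\mathtt R(1,2)$ and $\mathtt R(2,1)$.*

**Definition 1.** *The* **pattern** *of a ground atom is obtained by replacing its $i$-th smallest anonymous object by $i$, for every $i$. We write the atom as $(\alpha,Z)$, where $\alpha$ is its pattern and $Z$ is its set of anonymous objects. It is an atom* over $Y$ *if $Z\subseteq Y$. An assignment is* **order-uniform on $Y$** *if atoms over $Y$ with the same pattern have the same value. It is* **order-uniform** *if this holds for $Y=[n]$.*

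Optimizing over order-uniform assignments is a propositional problem over $\Gamma$. Let $Q(\mathcal M,n)$ be the following network on the patterns. For each $j\le\min(k,n)$, take every admissible substitution into a formula that uses exactly the anonymous objects $1,\dots,j$. Replace its atoms by their patterns and multiply its weight by $\binom nj$.

An assignment to $Q(\mathcal M,n)$ has the same cost as the order-uniform assignment that it describes. For $n\ge k$, only the weights depend on $n$. For fixed $k$, the network is built in time polynomial in $|\mathcal M|$ and $\log n$. We say that $\mathcal M$ **collapses at $n$** if $\mathrm{opt}(Q(\mathcal M,n))=\mathrm{opt}(\mathcal M_n)$.

**Definition 2.** *A network is* **frustrated** *if some assignment that is not MAP agrees, on the scope of each factor, with some MAP assignment. A language is frustrated if some network over it is.*

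**Example 2.** *Hard Horn clauses, together with soft clauses whose literals are all negative, form a cyclic language, since $\wedge$ preserves it. The same holds for soft implications $A\Rightarrow B$ together with soft unit clauses of both signs. Hard parity constraints are preserved by $x\oplus y\oplus z$.*

*Every language of hard potentials is unfrustrated. For an example with costs, let $D=\{1,2,3,*\}$. Charge $1$ for the value $*$, and allow a pair of values iff they are two different numbers or both $*$. A connected component is then either properly 3-colored or entirely $*$, so the language is unfrustrated. It is not cyclic, because no cyclic operation preserves disequality on three values.*

*The soft formula $A\oplus B$ is frustrated. On a triangle, $000$ agrees on each edge with one of the MAP assignments $001$, $010$, $100$.*

Put $t_0=k$, $t_{i+1}=2^{t_i}-1$ and $n_0(k,d)=\max(3k,t_{d-1})$. For instance, $n_0(3,2)=9$.

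**Theorem 1.** *Let $\Gamma$ be a language of range at most $d$. Exactly one of the following holds.*

*(a) $\Gamma$ is cyclic. Every MLN over $\Gamma$ of width at most $k$ collapses at every $n\ge n_0(k,d)$. For fixed $k$, MAP inference takes time polynomial in $|\mathcal M|$ and $\log n$, for all $n$.*

*(b) $\Gamma$ is unfrustrated and not cyclic. Every MLN over $\Gamma$ collapses at all sufficiently large $n$, so inference in each fixed MLN is polynomial in $\log n$. There is a $k$ for which the decision problem is NEXP-complete when an MLN of width at most $k$ is part of the input. No single threshold for collapse serves all these MLNs.*

*(c) $\Gamma$ is frustrated. Some fixed MLN over $\Gamma$, with no named constants and no disequalities, has an NEXP-complete decision problem. It fails to collapse for infinitely many $n$. Unless EXP = NEXP, it has no MAP algorithm that is polynomial in $n$.*

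### 3.1 MAP Inference over Unfrustrated Languages

**Lemma 1.** *Every cyclic language is unfrustrated.*

*Proof.* Let $f$ be a cyclic $m$-ary operation preserving $\Gamma$. We first obtain (1) by a standard duality argument.

Give a weight $w_p\ge0$ to each list $p=(\varphi,t_1,\dots,t_m)$ in which the $t_i$ have finite cost. These weights define a network on the variable set $D^m$, in which an assignment $g:D^m\to D$ costs $\sum_p w_p\varphi(g(t_1,\dots,t_m))$. The set of finite-cost assignments does not depend on $w$, and it contains the projections $\pi_i$.

Let $\bar w$ be the average of $w$ over rotations of $t_1,\dots,t_m$. Take a MAP assignment for $\bar w$ and apply $f$ to its $m$ rotations. The result $g$ is cyclic and MAP, so
$$\mathrm{cost}_w(g)=\mathrm{cost}_{\bar w}(g)\le\mathrm{cost}_{\bar w}(\pi_1)=\sum_p w_p\frac1m\sum_i\varphi(t_i).$$
Such a $g$ exists for every $w$, so the minimax theorem gives a distribution satisfying (1).

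Now let $y$ agree on each factor of a network $N$ with some MAP assignment. We may discard variables that occur in no factor. Let $\mu$ be the uniform distribution on the MAP assignments. For small $\varepsilon>0$, the signed measure $(\mu-\varepsilon\delta_y)/(1-\varepsilon)$ has nonnegative marginals on every scope. These marginals are feasible for the LP of Fact 1(i). Hence
$$\frac{\mathrm{opt}(N)-\varepsilon\,\mathrm{cost}(y)}{1-\varepsilon}\ge\mathrm{opt}(N),$$
and $y$ is MAP. □

**Lemma 2.** *Let $\mathcal M$ have width at most $k\le n$, and let $\mathcal M_n$ be unfrustrated. If some MAP assignment $s$ is order-uniform on a set $Y$ of $k$ objects, then $\mathcal M$ collapses at $n$.*

*Proof.* Let $y$ be the order-uniform assignment that agrees with $s$ on the atoms over $Y$. Any factor involves at most $k$ anonymous objects. Choose a permutation $\pi$ that maps them increasingly into $Y$. Then $s\circ\pi$ is MAP and agrees with $y$ on that factor. Hence $y$ is MAP. □

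For large $n$, Ramsey's theorem finds such a set $Y$ in any assignment: color each set $Z$ of at most $k$ objects by the values of all atoms $(\alpha,Z)$. The number of colors grows with $\mathcal M$. We next remove this dependence.

### 3.2 A Threshold Independent of the MLN

**Theorem 2.** *Consider a finite set of atoms that is closed under permutations of $[n]$, each atom having at most $k$ anonymous objects. Let $S$ be a nonempty set of assignments to these atoms, in which each atom takes at most $d$ values. Suppose $S$ is invariant under permutations of $[n]$ and closed under a cyclic operation. If $n\ge n_0(k,d)$, then some member of $S$ is order-uniform on $[k]$.*

We shrink the set of allowed values of each pattern until one value remains. Most shrinking steps are carried out on an auxiliary domain that may be far larger than $[n]$, so they use up no objects. The remaining steps are linear. They do use up objects, but each of them treats all patterns at once.

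**Normalization.** Let $f$ be the cyclic operation and put $u(x)=f(x,\dots,x)$. Choose $r\ge1$ with $u^{2r}=u^r$. Replace $D$ by $u^r(D)$, replace $S$ by its subset $u^r(S)$, and replace $f$ by $u^{2r-1}\circ f$. The hypotheses still hold, and $f$ is now idempotent.

By [14] (see also [22, §2.1]), composing $f$ with itself gives a *special weak near-unanimity* operation $g$ of some arity $q\ge3$. This means that $g$ is idempotent, that $g(x,\dots,x,y,x,\dots,x)$ does not depend on the position of $y$, and that
$$g(x,\dots,x,g(x,\dots,x,y))=g(x,\dots,x,y).$$
All algebras below are finite and have $g$ as their operation. A relation is *subdirect* if it is closed under $g$ and projects onto each factor.

**Zhuk's subuniverses.** Let $B$ be a subalgebra of $A$. Zhuk [22, §2.2] defines five types of nonempty proper subuniverses $C$ of $B$, relative to $A$. They are called *binary absorbing*, *central*, *S*, *PC* and *linear*. We write $B\lll A$ if a chain of such steps, possibly empty, leads from $A$ to $B$. We need only two features of the definitions.

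- If $C$ is binary absorbing, some binary term $t$ satisfies $t(B,C)\cup t(C,B)\subseteq C$.
- If $C$ is linear, it is a class of a congruence $\sigma$ of $B$, all of whose classes are linear subuniverses. Moreover, $B/\sigma$ is a subalgebra of an algebra on some $\mathbb Z_p^{\,\ell}$ whose operation $g$ preserves the relation $x_1-x_2=x_3-x_4$.

In the second case, $g$ is additive on $\mathbb Z_p^{\,\ell}$. The identities above give $g=L(x_1+\dots+x_q)$ for a linear map $L$ with $qL=I$ and $L^2=L$. Thus $L=I$, and
$$g(x,y,\dots,y,z)=x-y+z\quad\text{on }B/\sigma.\tag{2}$$

**Fact 3** ([22, §2.3]). *Let $R\subseteq A_1\times\dots\times A_r$ be subdirect, and let $B_i\lll A_i$ for all $i$.*

*(i) If $|B_1|>1$, then $B_1$ has a binary absorbing, central, PC or linear subuniverse.*

*(ii) If $R\cap\prod B_i$ is nonempty, its first projection $P$ satisfies $P\lll A_1$.*

*(iii) Let $r\ge2$, and let each $C_i$ be a subuniverse of $B_i$ of one of the five types. Suppose $R$ misses $\prod C_i$, but meets it whenever any one $C_j$ is replaced by $B_j$. Then all the types are binary absorbing, or all are linear, or $r=2$.*

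*(iv) Let each $C_i$ be $B_i$ or a nonempty intersection of linear subuniverses of $B_i$. Then $C_i\lll A_i$. Suppose also that $R\cap\prod B_i$ projects onto $B_1$, and that $B_1$ has no binary absorbing subuniverse. Then the first projection of $R\cap\prod C_i$ is empty, is $B_1$, or is an intersection of linear subuniverses of $B_1$.*

**Selections.** Let $X$ be a finite ordered set of objects, possibly with $|X|>n$. Atoms over $X$ are obtained by renaming objects injectively. For $Y\subseteq X$ with $|Y|\le n$, let $S_Y$ be the set of assignments to the atoms over $Y$ obtained from $S$ through an injection $Y\to[n]$. By invariance, the choice of injection does not matter, and $S_Y$ projects onto $S_Z$ for every $Z\subseteq Y$. Let $A_v$ be the algebra of values taken by the atom $v$. It depends only on the pattern of $v$.

Let $k\le m\le\min(n,|X|)$. A family of sets $B_v\lll A_v$, one for each atom over $X$, is *$m$-consistent* if, for every $m$-set $Y$, the relation $S_Y\cap\prod_v B_v$ projects onto $B_v$ for every atom $v$ over $Y$.

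An *$m$-selection* is an $m$-consistent family on $[m]$ in which $B_v$ depends only on the pattern $\alpha$ of $v$. We write it as $(B_\alpha)$. It defines an $m$-consistent family on every larger $X$. By projection, it is also an $m'$-selection for $k\le m'\le m$.

**Lemma 3.** *Let $n\ge3k$. Every $m$-selection contains an $m$-selection in which no set has a binary absorbing, central or PC subuniverse.*

*Proof.* The use of trees here is adapted from [22, §3]. Take a large $X$, and an inclusion-minimal $m$-consistent family $(B_v)$ on $X$ contained in the given selection. Suppose that some $B_x$ has a subuniverse $C$ of one of the three types. We construct a smaller $m$-consistent family.

A *tree* is built from a single node labeled by an atom, by repeating the following step. Choose a node, with label $v$, and an $m$-set $Y$ such that $v$ is over $Y$. Attach a copy of the constraint $S_Y$ at that node, with fresh nodes for the other atoms over $Y$. The solutions of a tree form a subdirect relation on the algebras $A_v$. By consistency:

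(∗) Any value in $B_v$ at a node labeled $v$ extends to a solution that lies in the family $(B_v)$ at every node.

Call a solution *good* if it lies in the family and takes values in $C$ at all nodes labeled $x$.

*Every tree has a good solution.* Suppose first that $C$ is binary absorbing. By (∗), each node labeled $x$ takes a value in $C$ in some solution within the family. Combining these solutions with the absorbing term gives a good one.

Now let $C$ be central or PC, and suppose that some tree has no good solution. For each node fix a chain from $A_v$ to $B_v$, extended by the step to $C$ at nodes labeled $x$. Restricting every node to the end of its chain leaves no solution. Move the restrictions up their chains, one step at a time, as long as this remains true.

By (∗), at least two nodes labeled $x$ are still restricted to $C$. Project the solution relation onto the nodes that are still restricted, and apply Fact 3(iii). One of the types is central or PC, so exactly two nodes are restricted. Hence no solution of the unrestricted tree puts both of these nodes in $C$.

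Let $x=v_0,v_1,\dots,v_l=x$ be the labels on the path between them, and fix $a_0\in C$. Suppose that $x\mapsto a_0$, $v_i\mapsto a_i$ occurs in a member of some $S_Z$. The atoms $x,v_i,v_{i+1}$ involve a set $Z'$ of at most $3k\le n$ objects. Extend the two values to a member of $S_{Z'}$, and let $a_{i+1}$ be its value at $v_{i+1}$.

Each pair $(a_i,a_{i+1})$ then extends to the constraint that joins the two nodes. Also $a_l=a_0$, because $v_l=x$. Extending outward from the path gives a solution with both end nodes in $C$, which is a contradiction.

*The smaller family.* Let $B'_v$ be the set of values that extend to a good solution in every tree with a root labeled $v$. Trees can be glued at their roots, so $B'_v$ is the set of good root values of a single tree $T_v$. It is therefore nonempty, and $B'_v\lll A_v$ by Fact 3(ii).

Given an $m$-set $Y$, attach $T_v$ to each node $v$ of one copy of $S_Y$. Every value in $B'_v$ extends to a good solution of this tree, and that solution restricts to a member of $S_Y\cap\prod B'_v$. So $(B'_v)$ is $m$-consistent. It is contained in $(B_v)$ and has $B'_x\subseteq C$, contradicting minimality.

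Thus no $B_v$ has a subuniverse of the three types. If $X$ is large enough, Ramsey's theorem gives an $m$-set on which $B_v$ depends only on the pattern of $v$. This is the required selection. □

For the linear steps we need an integer substitute for averaging.

**Lemma 4.** *For every $m$ there are formal integer combinations $\lambda_0,\dots,\lambda_m$ with the following properties. Each $\lambda_j$ is a combination of increasing $j$-tuples from $[2^m-1]$, and $\lambda_0$ is the empty tuple. Deleting any one fixed position from all tuples of $\lambda_j$ gives $\lambda_{j-1}$.*

For example, $\lambda_1=(2)$ and $\lambda_2=(1,2)+(2,3)-(1,3)$.

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Split $[2^m-1]$ into its middle point $c$ and two halves. Let $L_i$ and $R_i$, for $i<m$, be the combinations for the left and right halves. Writing concatenation as a product, put
$$\lambda_j=\sum_{i=0}^{j-1}L_i\,c\,R_{j-1-i}-\sum_{i=1}^{j-1}L_iR_{j-i}\qquad(1\le j\le m).$$
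Then $\lambda_1=(c)$. For $j\ge2$, deleting position $t$ turns the two sums into
$$\sum_{i=0}^{j-2}L_i\,c\,R_{j-2-i}+L_{t-1}R_{j-t}\qquad\text{and}\qquad\sum_{i=1}^{j-2}L_iR_{j-1-i}+L_{t-1}R_{j-t}.$$
Their difference is $\lambda_{j-1}$. □

**Lemma 5.** *Let $m\ge k$. Let $(B_\alpha)$ be a $(2^m-1)$-selection in which no set has a binary absorbing, central or PC subuniverse. Then there is an $m$-selection with $C_\alpha\subseteq B_\alpha$ for all $\alpha$, and with strict inclusion whenever $|B_\alpha|>1$.*

*Proof.* Let $\tau_\alpha$ be the intersection of all congruences of $B_\alpha$ that define linear subuniverses. By Fact 3(i), it has more than one class if $|B_\alpha|>1$. The quotient $B_\alpha/\tau_\alpha$ embeds in an abelian group in which (2) holds. Write $[b]$ for the image of $b$ in this group.

Choose $s\in S_{[2^m-1]}$ within the selection. For each increasing map $e:[m]\to[2^m-1]$, the assignment $s\circ e$ lies in $S_{[m]}$ and within the selection. The coefficients $\lambda_m(e)$ sum to $1$. Iterating the term in (2) on the assignments $s\circ e$ therefore gives an $s'\in S_{[m]}$, within the selection, such that
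$$[s'(\alpha,Z)]=\sum_e\lambda_m(e)\,[s(\alpha,e(Z))]=\sum_{Z'}\lambda_{|Z|}(Z')\,[s(\alpha,Z')].$$
The second equality is Lemma 4. The right side depends only on $\alpha$. Let $C_\alpha$ be the $\tau_\alpha$-class that it represents.

By Fact 3(iv), $C_\alpha\lll A_\alpha$. The relation $S_{[m]}\cap\prod C_v$ contains $s'$. By Fact 3(iv) again, its projection onto an atom of pattern $\alpha$ is a nonempty union of $\tau_\alpha$-classes. This projection lies in $C_\alpha$, so it equals $C_\alpha$. □

*Proof of Theorem 2.* The sets $A_\alpha$ form a $t_{d-1}$-selection, and each has at most $d$ elements. Apply Lemma 3 followed by Lemma 5, a total of $d-1$ times. We obtain a $k$-selection of singletons, which describes an order-uniform member of $S_{[k]}$. □

### 3.3 From Frustration to Hardness

A language is a *core* if every unary operation preserving it is a bijection. Given $\Gamma$, choose a preserving unary operation $e$ with the smallest image, and replace it by a power so that $e\circ e=e$. Let $\Gamma_0$ be the restriction of $\Gamma$ to $e(D)$. If $f$ preserves $\Gamma_0$, then $f(e(x_1),\dots,e(x_m))$ preserves $\Gamma$. Hence $\Gamma_0$ is a core, and it is cyclic only if $\Gamma$ is.

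We use the standard *indicator network* $J_m$ of a language. Its variable set is $D^m$, and its MAP assignments are exactly the preserving $m$-ary operations. To construct it, take for each non-preserving $f$ a network with MAP assignments $s_1,\dots,s_m$ on which $f$ fails. Rename each variable $v$ as $(s_1(v),\dots,s_m(v))$, and add up the resulting networks. The projections are MAP in every summand. So the MAP assignments of the sum are those that are MAP in all summands, and these are the preserving operations.

We say that $\Gamma$ **simulates** $\Lambda$ if $\Lambda$ arises from $\Gamma$ by finitely many of the following steps, together with dropping potentials and renaming values.

- **S1.** Add a potential $\psi(\bar x)=\min_{\bar z}\mathrm{cost}_N(\bar x,\bar z)+c$. Here $N$ is a network over the language, $\bar x$ lists distinct variables, and $c$ is rational.
- **S2.** Add the hard potential that allows exactly the minimizers of a potential $\varphi\not\equiv\infty$.
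- **S3.** Restrict to the image of a preserving unary operation.
- **S4.** If the language is a core, add all potentials obtained by fixing arguments to values.
- **S5.** Pass to the values $V\times D$, for a finite set $V$ of *tags*, and take tagged copies of the potentials. A tagged copy prescribes one tag per argument. It equals the original potential when the tags are as prescribed, and is $\infty$ otherwise.

A *three-witness* is a network with MAP assignments $s_1,s_2,s_3$ and a non-MAP assignment $y$ that agrees on each factor with one of the $s_i$.

**Lemma 6.** *Suppose $\Gamma$ simulates $\Lambda$.*

*(i) If some fixed MLN over $\Lambda$ without named constants or disequalities has an NEXP-hard decision problem, then so does such an MLN over $\Gamma$.*

*(ii) If S5 is not used, the decision problem for input MLNs over $\Lambda$ of width at most $k$ reduces in polynomial time to that over $\Gamma$ for some fixed width $k'$.*

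*(iii) If $\Lambda$ has a three-witness, then so does $\Gamma$.*

*Proof.* It suffices to undo one step. Let $\mathcal M$ be an MLN over the new language, of width at most $k$. We can compute a number $W$ such that every finite cost in $\mathcal M_n$ is at most $U-1$, where $U=W(|E|+n)^k$. We may assume $\theta\le U-1$.

A fixed potential or network can be made *heavy* by using $k$ idle variables and a large weight. Any departure from its minimum then costs at least $U$. Each change below shifts $\theta$ by an amount computable in polynomial time.

*S1.* Replace each formula that uses $\psi$ by the factors of $N$, scaled by the weight of the formula. Keep its variable list and disequalities. Each variable in $\bar z$ becomes a fresh predicate of all the listed variables.

*S2.* Replace the hard potential by a heavy copy of $\varphi$.

*S3.* The optimum does not change, because the unary operation maps MAP assignments into its image.

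*S4.* Replace each fixed value $a$ by a nullary atom $c_a$, and put a heavy copy of $J_1$ on these atoms. Assignments with $c_a=a$ for all $a$ reproduce those of $\mathcal M_n$. Conversely, suppose a MAP assignment avoids the penalty $U$. Then $a\mapsto c_a$ is a preserving bijection. Its inverse is one of its powers, so applying the inverse gives a MAP assignment with $c_a=a$.

*S5.* A fixed MLN with an NEXP-hard problem has finite optimum for infinitely many $n$. It then has finite optimum for all $n$, because $\mathcal M_{n+1}$ contains the factors of $\mathcal M_n$. So no atom is prescribed two different tags, and erasing the tags preserves the optimum.

This proves (i) and (ii). For (iii), make the same changes to the witness, using large numerical weights in place of idle variables. In S1, extend each of the four assignments by a minimizer $\bar z$ chosen as a function of $\bar x$. In S4, put $c_a=a$ in all four. In each step, the three MAP assignments remain MAP, the fourth remains non-MAP, and agreement on factors is kept. □

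Let ONE be the Boolean relation $\{100,010,001\}$, and let $\mathrm{UNIT}(x)=x$. Every Boolean relation is obtained from ONE by S1 [18], the constants being supplied by $\mathrm{ONE}(x,x,y)$. Hence $\{\mathrm{ONE},\mathrm{UNIT}\}$ simulates every Boolean language: define an indicator for each tuple by a hard relation, and charge for it with UNIT.

Now let $\Gamma_0$ be a core that is not cyclic. Apply Fact 2(ii) to its idempotent preserving operations, obtaining $B^*$ and $h$. Call a potential *definable* if it arises from $\Gamma_0$ by S4 followed by steps S1 and S2.

Fixing each variable $(a,\dots,a)$ of $J_m$ to $a$ shows that the set of idempotent preserving $m$-ary operations is definable. Take $a,b\in B^*$ with $h(a)\ne h(b)$. The values $f(a,b)$ of the binary such operations form a definable subset of $B^*$ that contains $a$ and $b$. Let $B$ be a minimal definable subset of $B^*$ on which $h$ is not constant.

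**Lemma 7.** *$\Gamma_0$ simulates $\{\mathrm{ONE}\}$. Suppose also that a definable unary potential $u$ takes two different finite values at two elements of $B$ that $h$ separates. Then $\Gamma_0$ simulates $\{\mathrm{ONE},\mathrm{UNIT}\}$.*

*Proof.* Take $a,b\in B$ with $h(a)=0$ and $h(b)=1$. With $f$ ranging over the idempotent preserving ternary operations, the relation
$$T=B^3\cap\{(f(b,a,a),\,f(a,b,a),\,f(a,a,b))\}$$
is definable. It contains $(b,a,a)$, $(a,b,a)$ and $(a,a,b)$, and $h$ maps it into ONE. Let $\rho$ send the elements of $B$ with $h=1$ to $b$, and all other values to $a$. Then $\rho$ preserves $\{T\}$, and S3 yields ONE.

For the second claim, the subset of $B$ on which $u$ is finite is definable, by using weight zero. By minimality it equals $B$. The minimizers of $u$ on $B$ form a proper definable subset, so $h$ is constant on them. Replacing $h$ by $1-h$ if necessary, assume that this constant is $0$.

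Now choose $a$ and $b$ to minimize $u$ on the two parts of $B$, and form $T$ and $\rho$ for this pair. Restrict $u$ to $B$ and normalize it so that $u(a)=0$ and $u(b)=1$. The map $\rho$ never increases $u$, so it preserves $\{T,u\}$. Step S3 yields ONE and UNIT. □

NP-hardness supplies only ONE, and hard constraints alone are unfrustrated. The next lemma shows that frustration also supplies UNIT. It borrows from [12] the device of giving each variable of a network its own copy of the values.

**Lemma 8.** *Every frustrated language simulates $\{\mathrm{ONE},\mathrm{UNIT}\}$.*

*Proof.* Let $N$ be a frustrated network with variable set $V$, in which every variable occurs in a factor. By S1, regard each factor as a potential of its distinct variables. By S1 and S2, restrict this potential to the tuples that MAP assignments of $N$ place on its scope. By S5, tag its arguments with the variables of its scope. Let $\Lambda$ consist of these tagged potentials.

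The tagged version of $N$ is still frustrated, so $\Lambda$ is not cyclic, by Lemma 1. Let $\Lambda_0$ be its core, obtained through an operation $e$. Take $B$ and $h$ for $\Lambda_0$, and choose $a,b\in B$ with $h(a)\ne h(b)$.

First, $a$ and $b$ have the same tag. Otherwise, let $f$ be the first binary projection, modified so that $f(b,a)=a$. A variable that occurs in a factor has the same tag in all finite-cost assignments, so $f$ preserves $\Lambda_0$. But $f$ is idempotent and $f(a,b)=f(b,a)$, which contradicts Fact 2(ii).

Second, $a$ occurs in a finite-cost tuple of some potential. Otherwise, the map that sends $a$ to $b$ and fixes all other values would preserve the core $\Lambda_0$. Hence $a=(v,s(v))$ for some $v\in V$ and some MAP assignment $s$ of $N$.

Define $\gamma(v',x)=e(v',s(v'))$ on the values of $\Lambda_0$. This map sends every finite-cost tuple of a potential to the image under $e$ of the tagged tuple of $s$, which has finite cost. So $\gamma$ has finite cost in the indicator network $J_1$ of $\Lambda_0$. Moreover, $\gamma(a)=\gamma(b)=e(a)=a$.

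Let $u(x)$ be the least cost in $J_1$ of an assignment with $a\mapsto a$ and $b\mapsto x$. This potential is definable. The identity map gives $u(b)=\mathrm{opt}(J_1)$, and $\gamma$ gives $u(a)<\infty$. All MAP assignments of $J_1$ are bijections, so $u(a)>u(b)$. Lemma 7 now applies. □

### 3.4 Proof of the Trichotomy

*Proof of Theorem 1.* By Lemma 1, the three cases are exclusive and exhaustive. All the decision problems lie in NEXP, by grounding and guessing an assignment. Collapse is automatic when $\mathrm{opt}(\mathcal M_n)=\infty$.

**Case (a).** Apply Theorem 2 to the MAP assignments of $\mathcal M_n$, and then apply Lemmas 1 and 2. For the algorithm, build $\mathcal M_n$ if $n<n_0(k,d)$, and build $Q(\mathcal M,n)$ otherwise. Either is a network over $\Gamma$ of polynomial size. It is solved by Fact 1(ii), whose hypothesis was verified in Lemma 1.

**Case (b).** Ramsey's theorem and Lemma 2 give collapse for large $n$. For fixed $\mathcal M$, the network $Q(\mathcal M,n)$ has boundedly many variables and is solved by enumeration.

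For hardness, we reduce from 3-colorability of a graph on $\{0,1\}^\ell$ that is given by a circuit. This problem is NEXP-complete [16]. Take $n=2^\ell$. Give each object an address, using $\ell$ unary predicates, and a color, using two more.

For each pair $x\ne y$, a circuit checks that the addresses differ, that the colors are among three legal ones, and that adjacent addresses have different colors. Represent its gates by binary predicates, and enforce them by hard formulas from one fixed Boolean language. Every address must occur, so this MLN of width two has optimum $0$ iff the graph is 3-colorable. Lemmas 7 and 6(ii) transfer the hardness to $\Gamma$, for some width $k$.

A common threshold for width $k$ would put this problem in NP, by the construction in case (a). This is impossible, since NP ≠ NEXP.

**Case (c).** By Lemmas 8 and 6(i), it suffices to give one hard Boolean MLN without named constants or disequalities. By padding, there is an NEXP-complete set $L$ of positive integers, written in binary, that lies in nondeterministic time $2^{O(\text{length})}$. By [10], $L$ is the set of sizes of the finite models of a first-order sentence.

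Skolemize this sentence and replace functions by their graphs. We obtain a quantifier-free relational formula $\chi$ with equality, and predicates $F_1,\dots,F_r$ of arities $a_i+1$. Then $n\in L$ iff $\forall\bar x\,\chi$ has a model on $[n]$ in which every $F_i$ is the graph of a total function.

Replace equality by a new predicate $\mathtt{Eq}$, and take the hard formulas
$$\chi,\qquad \mathtt{Eq}(x,x),\qquad F_i(\bar x,y)\wedge F_i(\bar x,y')\Rightarrow\mathtt{Eq}(y,y').$$
Charge $1$ for each false atom of each $F_i$. Using idle variables, charge $K=(r+1)n^{a+1}$ for each true atom of $\mathtt{Eq}$, where $a$ is an upper bound on the $a_i$. Put
$$\theta=Kn+\sum_i\left(n^{a_i+1}-n^{a_i}\right)<K(n+1).$$

In an assignment of cost at most $\theta$, the predicate $\mathtt{Eq}$ must be equality. Each $F_i$ is then the graph of a partial function, and the cost bound makes it total. Conversely, a model of the required kind has cost exactly $\theta$. So $n\in L$ iff $\mathrm{opt}(\mathcal M_n)\le\theta$.

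If the resulting MLN over $\Gamma$ collapsed at all large $n$, its decision problem would be in P, contradicting P ≠ NEXP. An algorithm polynomial in $n$ would put the problem in EXP. □

## 4 Extensions

### 4.1 Recognizing the Three Cases

**Proposition 1.** *Given $\Gamma$, it is decidable which case of Theorem 1 holds.*

*Proof.* Let $p$ be a prime greater than $|D|$. If $\Gamma$ is cyclic, the normalization in Section 3.2 and Fact 2 give a cyclic $p$-ary term on $u^r(D)$. Composing it with $u^r$ gives a cyclic $p$-ary operation preserving $\Gamma$. The proof of Lemma 1 then gives (1) with $m=p$. Conversely, each operation in the support of a solution of (1) preserves $\Gamma$. So cyclicity is a finite linear feasibility problem.

By Lemma 8, Lemma 6(iii) and the triangle of Example 2, $\Gamma$ is frustrated iff it has a three-witness. In such a witness, rename each variable $v$ as $(y(v),s_1(v),s_2(v),s_3(v))\in D^4$. The four assignments become the projections $\pi_0,\dots,\pi_3$, and they still form a witness.

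Every factor is now given by a potential and four finite-cost tuples, the first of which equals one of the others. Add all missing factors of this form with weight zero. Frustration is then equivalent to the existence of nonnegative weights on this fixed list of factors such that
$$\mathrm{cost}(\pi_0)\ge\mathrm{cost}(\pi_1)+1,\qquad\mathrm{cost}(\pi_i)\le\mathrm{cost}(f)$$
for $i=1,2,3$ and all $f:D^4\to D$ of finite cost. This is again a finite linear feasibility problem. □

### 4.2 Typed Domains

**Proposition 2.** *Theorem 1(a) extends to MLNs whose variables range over several disjoint domains. If the optimum is finite, one MAP assignment is order-uniform simultaneously in all domains with at least $n_0(k,d)$ anonymous objects. For fixed $k$, inference is polynomial in $|\mathcal M|$ and the logarithms of the domain sizes.*

*Proof.* Treat the large domains one at a time, regarding all other objects as named. Theorem 2 and Lemma 2 allow us to identify atoms that have the same pattern in the current domain, without changing the optimum. The resulting network is still over $\Gamma$. It is still invariant under permutations of each remaining domain, and each factor still involves at most $k$ objects of that domain. So the argument can be repeated.

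The final network has polynomial size. It is built directly, as $Q(\mathcal M,n)$ was, with products of binomial coefficients as multiplicities. □

## 5 Summary and Future Work

We classified all finite languages of potentials by whether lifted MAP inference reduces to propositional inference on order patterns, with no restriction on shared terms or self-joins. The reduction is eventually exact for all MLNs over a language precisely when the language is unfrustrated. Its threshold can be bounded in terms of the width precisely when the language is cyclic. Every frustrated language admits a fixed NEXP-complete MLN.

Two questions remain open. Our threshold is a tower of exponentials of height $d-1$, and we do not know whether a bound polynomial in $k$ holds for each cyclic language. Also, an individual MLN over a frustrated language can still be easy because of how it uses variables, as the non-shared MLNs of [17] are. A classification that takes both the potentials and the sharing into account would contain both results.
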